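# Infeasible constraint-reduced interior-point methods without strict feasibility for linear and convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-reduced interior-point methods build each search direction from a working subset of the inequality constraints. He and Tits, and later Laiu and Tits, combined them with an exact penalty function to allow infeasible starts. Their proofs that the penalty parameter is eventually constant assume strict feasibility. Optimality of the limits of their constraint-reduced algorithms is proved under an additional linear independence assumption.

We propose a framework with a new penalty adjustment rule, for linear and convex quadratic programs that satisfy a standard rank condition. If the primal (multiplier) problem is feasible, every algorithm in the framework increases the penalty parameter finitely many times, and its dual iterates trace a path of finite length. The inequality constraints need not be strictly feasible, or even consistent. We then study one algorithm in the framework, with working sets that eventually contain the constraints active at the limit, as a simple slack threshold ensures. Under primal feasibility, and with no nondegeneracy assumption, it converges to an optimal point or, for inconsistent constraints, to a best point among those of least violation. The convergence is q-quadratic if the problem is linear or has a strictly complementary solution. Primal feasibility is necessary for such limit points to exist.

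**Keywords:** constraint reduction; exact penalty functions; interior-point methods; degeneracy; least constraint violation

**AMS Subject Classification:** 90C51; 90C05; 90C20; 65K05

## 1. Introduction

Consider the problem in inequality (dual) form

$$\max\ f(y):=b^{\mathrm T}y-\tfrac12y^{\mathrm T}Hy\quad\text{s.t. } A^{\mathrm T}y\le c, \tag{D}$$

together with its primal

$$\min\ c^{\mathrm T}x+\tfrac12w^{\mathrm T}Hw\quad\text{s.t. } Ax+Hw=b,\ x\ge0. \tag{P}$$

Here $A\in\mathbb R^{m\times n}$, $H$ is symmetric positive semidefinite, and **$[H\ A]$ is assumed throughout to have full row rank**. Linear programs (LPs) correspond to $H=0$. When $n\gg m$, a *constraint-reduced* interior-point method (IPM) saves work by forming its normal matrix from a small working set of constraints [5,10,17,18]. The methods just cited start from a strictly feasible point of (D).

He and Tits [8] lifted this requirement for LPs by means of an $\ell_1$ or $\ell_\infty$ penalty function with an adaptive parameter. When (P) and (D) are both strictly feasible, they showed that the parameter is increased finitely many times and that the dual iterates converge [8, Proposition 3.5]. For their algorithm IrMPC, they proved that the limit is optimal if, in addition, the active constraint gradients are linearly independent at every point of $\mathbb R^m$. They obtained a q-quadratic rate when the solution is moreover unique [8, Theorem 4.3].

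The closest later work is that of Laiu and Tits [11], who extended the approach to convex quadratic programs and general base iterations. Assuming strict feasibility and a nonempty bounded solution set, they proved finite adjustment and convergence to the solution *set*. Their constraint-reduced instance again relies on linear independence. For infeasible problems they obtain a certificate and an approximately least relaxed feasible point, but their finite adjustment result does not cover that case.

In this paper we remove the strict feasibility, linear independence and uniqueness assumptions, as well as feasibility of (D). Let $p(y)$ be the $\ell_1$ or $\ell_\infty$ norm of $\max\{A^{\mathrm T}y-c,0\}$, let $p_*:=\min p$, and consider

$$\max\ f(y)\quad\text{s.t. } p(y)=p_*. \tag{D$_*$}$$

This problem is (D) whenever (D) is feasible, and it has a solution if and only if (P) is feasible (Lemma 3.1). Our results are as follows.

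1. For arbitrary diagonal scalings and arbitrary full-rank working sets, the dual-feasible iteration of Section 2 has a path of finite length unless the objective tends to infinity (Proposition 2.3). This extends [8, Proposition 2.2] to quadratic objectives.
2. If (P) is feasible, a new rule increases the penalty parameter finitely many times, and the dual iterates converge, for every algorithm in our framework. If (D) is also feasible, the parameter obeys an explicit bound (Theorem 3.5). The rule of [8] can fail under these hypotheses.
3. If (P) is feasible and the working sets eventually contain the constraints active at the limit, a specific algorithm, IrPC, converges to a solution of (D$_*$). The rate is q-quadratic if $H=0$ or if (D) has a strictly complementary solution (Theorem 4.4).

Other approaches give guarantees of a different kind. Park and O'Leary [14] obtained polynomial complexity for a constraint-reduced infeasible path-following method, and homogeneous embeddings [21] detect infeasibility without regularity assumptions. Chiche and Gilbert [4] showed that the augmented Lagrangian method solves a closest feasible quadratic program at a linear rate. Fast local convergence to infeasible stationary points was obtained for SQP methods in [2]. We make no complexity claim here.

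Section 2 treats dual-feasible iterations. Section 3 presents and analyses the penalty framework, Section 4 is devoted to IrPC, and Section 5 concludes.

Our notation follows [8]. Superscripts select components or columns, and the subscript $k$ counts iterations. Thus $a^i$ is the $i$th column of $A$, and $A^Q$ consists of the columns indexed by $Q$. The complement of $Q$ is $\bar Q$, $e$ is a vector of ones, and $[y;z]$ is a vertical concatenation. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes a positive constant that may change from line to line. A *KKT pair* $(x,y)$ of (D) satisfies $Ax+Hy=b$, $x\ge0$, $s:=c-A^{\mathrm T}y\ge0$ and $x^{\mathrm T}s=0$. It is a *strictly complementary solution* if also $x+s>0$.

## 2. A framework for dual-feasible constraint-reduced quadratic optimization

The following iteration extends Iteration rIPM of [8].

**Iteration rQP**

*Parameters:* $\theta\in(0,\frac12]$, $\tau>0$.

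*Data:* $y$ with $A^{\mathrm T}y<c$; $Q$ such that $[H\ A^Q]$ has full row rank; a positive definite diagonal matrix $D$ of order $|Q|$.

*Step 1.* Compute

$$g:=b-Hy,\qquad M:=H+A^QD(A^Q)^{\mathrm T},\qquad \Delta y_a:=M^{-1}g. \tag{1}$$

*Step 2.* Choose $\Delta y$ and $t\in(0,1]$ such that $y_+:=y+t\Delta y$ satisfies $A^{\mathrm T}y_+<c$ and

$$f(y_+)-f(y)\ge\theta t\,g^{\mathrm T}\Delta y_a,\qquad \|\Delta y-\Delta y_a\|\le\tau\,g^{\mathrm T}\Delta y_a. \tag{2}$$

Both $Q$ and $D$ may change arbitrarily between iterations. Since $M\succeq H$, the choice $\Delta y=\Delta y_a$ satisfies (2) for every $t\in(0,1]$, so the iteration is well defined.

We first express all the matrices $M^{-1}$ through one finite set of vectors. The determinant argument is classical in weighted least squares (see, e.g., [1]). For $H=0$, inequality (3) is the result of Saigal [15] used in [8].

**Lemma 2.1.** *There is a matrix $V$, depending only on $H$ and $A$, such that every $M$ in (1) satisfies $M^{-1}=V\Lambda V^{\mathrm T}$ for some nonnegative diagonal $\Lambda$. Moreover, for each fixed $\hat g\in\mathbb R^m$ there is $\phi$ such that, for all such $M$,*

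$$\|M^{-1}\hat g\|\le\phi\,\hat g^{\mathrm T}M^{-1}\hat g. \tag{3}$$

*Proof.* Write $M=BWB^{\mathrm T}$, with $B:=[H^{1/2}\ A]$ and $W$ nonnegative diagonal. For each set $J$ of $m-1$ column indices, define the vector $V^J$ by $(V^J)^{\mathrm T}g=\det[B^J\ g]$ for all $g$. By the Cauchy–Binet formula,

$$\det(M)\,g^{\mathrm T}M^{-1}g=\det(M+gg^{\mathrm T})-\det M=\sum_J\Big(\prod_{j\in J}W^{jj}\Big)\big((V^J)^{\mathrm T}g\big)^2 .$$

This proves the first claim. For the second, take $\phi\ge\|V^J\|/|(V^J)^{\mathrm T}\hat g|$ for all $J$ with $(V^J)^{\mathrm T}\hat g\neq0$. ∎

For $H=0$, rIPM requires $b^{\mathrm T}\Delta y\ge\theta b^{\mathrm T}\Delta y_a$ and $\|\Delta y\|\le\tau\|\Delta y_a\|$. By (3) with $\hat g=b$, these imply (2) with other values of the parameters. Hence rQP contains rIPM, and with it the algorithms of [5,17,18].

For $H\ne0$ the gradient varies and $\phi$ is not uniform in it, so a different argument is needed. Let $K$ be a symmetric positive semidefinite matrix of order $N$, with range $\mathcal R$. An *orbit* of $K$ is a finite sequence

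$$\zeta_{k+1}=\zeta_k-K\Lambda_k\zeta_k+\omega_k,\qquad 0\le k<T,$$

where $\omega_k\in\mathcal R$, and $\Lambda_k$ is nonnegative diagonal with $\Lambda_k^{1/2}K\Lambda_k^{1/2}\preceq I$. With an orbit we associate

$$L:=\sum_{k<T}\|\Lambda_k\zeta_k\|_1,\qquad \mathcal E:=\Big(\sum_{k<T}\zeta_k^{\mathrm T}\Lambda_k\zeta_k\Big)^{1/2},\qquad \Omega:=\sum_{k<T}\|\omega_k\|.$$

The next lemma is related to the diameter estimates of Kirchheim, Kopecká and Müller [9] and the length estimates of Güntürk and Thao [7] for products of projections. Here the steps have arbitrary simultaneous weights, and the orbit need not lie in $\mathcal R$.

**Lemma 2.2.** *Given $K$ and $\bar\zeta\in\mathbb R^N$, there exist $\epsilon,C>0$ such that every orbit with $\zeta_0\in\bar\zeta+\mathcal R$ and $\mathcal E+\Omega\le\epsilon$ satisfies $L\le C(\mathcal E+\Omega)$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\psi(\zeta):=\zeta^{\mathrm T}K^\dagger\zeta$, where $K^\dagger$ is the pseudoinverse, so that $\sqrt\psi$ is a norm on $\mathcal R$. An orbit in $\mathcal R$ with $\Omega=0$ satisfies

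$$\psi(\zeta_{k+1})=\psi(\zeta_k)-2\zeta_k^{\mathrm T}\Lambda_k\zeta_k+\zeta_k^{\mathrm T}\Lambda_kK\Lambda_k\zeta_k\le\psi(\zeta_k)-\zeta_k^{\mathrm T}\Lambda_k\zeta_k. \tag{4}$$

*(a) Short orbits with $\Omega=0$.* Put $R:=\|\zeta_0\|_\infty$. Call the orbit *short* if $R>0$ and $\|\zeta_k-\zeta_0\|_\infty\le R/2$ for all $k<T$. Consider a short orbit with $\mathcal E\le\epsilon\le1$.

We have $\mathcal E\le CR$. If $\bar\zeta\in\mathcal R$, this follows from (4). Otherwise it holds because $\bar\zeta+\mathcal R$ is at positive distance from the origin. Choose $j$ with $|\zeta_0^j|=R$. Since $|\zeta_k^j|\ge R/2$ for $k<T$,

$$\sum_{k<T}\Lambda_k^{jj}|\zeta_k^j|\le 2\mathcal E^2/R\le C\mathcal E. \tag{5}$$

Let $J$ consist of the other indices. Positive semidefiniteness implies that $[K^{JJ}\ K^{Jj}]$ and $K^{JJ}$ have the same range. Hence $\{\zeta_k^J\}$ is an orbit of $K^{JJ}$ starting in $\bar\zeta^J+\operatorname{range}K^{JJ}$, with perturbations $-K^{Jj}\Lambda_k^{jj}\zeta_k^j$. By (5), its value of $\mathcal E+\Omega$ is at most $C\mathcal E$. For small $\epsilon$, the induction hypothesis and (5) give

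$$L\le C\mathcal E. \tag{6}$$

If $\bar\zeta\in\mathcal R$, rescaling the orbit shows that (6) holds without any restriction on $\mathcal E$.

Say that a short orbit *exits* if $\|\zeta_T-\zeta_0\|_\infty>R/2$. Since $\|\zeta_T-\zeta_0\|_\infty\le CL$, (6) then yields

$$R\le C\mathcal E. \tag{7}$$

*(b) All orbits with $\Omega=0$.* If $\bar\zeta\notin\mathcal R$, then $R$ is bounded away from zero. For small $\epsilon$, (7) shows that no initial segment exits. The orbit is therefore short, and (6) holds.

If $\bar\zeta\in\mathcal R$, cut the orbit into consecutive short pieces, each of which exits except possibly the last. Any part after the orbit reaches zero contributes nothing and is discarded. By (4) and (7), there is a constant $\eta\in(0,1)$ such that an exiting piece reduces $\psi$ by at least the fraction $\eta$. So piece number $l=0,1,\dots$ has $\mathcal E^2\le(1-\eta)^l\psi(\zeta_0)$. Summing (6) over the pieces gives $L\le C\psi(\zeta_0)^{1/2}$. If there is more than one piece, (7) for the first piece gives $\psi(\zeta_0)^{1/2}\le C\mathcal E$. Thus (6) holds for all unperturbed orbits in $\mathcal R$.

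*(c) General orbits.* Keep the $\Lambda_k$ fixed. By linearity, the orbit is the sum of the unperturbed orbit $\zeta'$ from $\zeta_0$ and of the unperturbed orbits that start from $\omega_j$ at time $j+1$ and are zero before. By (4) and (b), the $j$th of the latter has $L+\mathcal E\le C\|\omega_j\|$. Both $L$ and $\mathcal E$ are seminorms of the sequence $\{\zeta_k\}$. Hence $\mathcal E(\zeta')\le\mathcal E+C\Omega$ and $L\le L(\zeta')+C\Omega$. After reducing $\epsilon$, we apply (b) to $\zeta'$ to conclude. ∎

**Proposition 2.3.** *Let $\{y_k\}$ be generated by rQP. Then either $f(y_k)\to\infty$, or $\sum_k\|y_{k+1}-y_k\|<\infty$ and $\{y_k\}$ converges. More precisely, there are $\epsilon,C>0$, depending only on $H,A,b,\theta,\tau$, such that, with $f_\infty:=\lim f(y_k)$,*

$$\sum_{j\ge k}\|y_{j+1}-y_j\|\le C\big(f_\infty-f(y_k)\big)^{1/2}\quad\text{whenever } f_\infty-f(y_k)\le\epsilon .$$

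*Proof.* By (2), $\{f(y_k)\}$ is nondecreasing. Write $t_kM_k^{-1}=V\Lambda_kV^{\mathrm T}$, and set

$$K:=V^{\mathrm T}HV,\qquad \zeta_k:=V^{\mathrm T}g_k,\qquad d_k:=t_k(\Delta y_k-\Delta y_{a,k}).$$

Then

$$y_{k+1}-y_k=V\Lambda_k\zeta_k+d_k,\qquad \zeta_{k+1}=\zeta_k-K\Lambda_k\zeta_k-V^{\mathrm T}Hd_k .$$

The range of $V^{\mathrm T}H$ lies in $\mathcal R=\operatorname{range}K$, so $\zeta_k\in V^{\mathrm T}b+\mathcal R$. The nonzero eigenvalues of $\Lambda_k^{1/2}K\Lambda_k^{1/2}$ are those of $t_kH^{1/2}M_k^{-1}H^{1/2}\preceq I$. Thus every finite segment starting at index $k$ is an orbit. By (2), it satisfies

$$\mathcal E^2=\sum_j t_jg_j^{\mathrm T}\Delta y_{a,j}\le\frac{f_\infty-f(y_k)}{\theta},\qquad \Omega\le C\sum_j\|d_j\|\le C\tau\mathcal E^2 .$$

Its length in $y$ is at most $CL+\tau\mathcal E^2$, and Lemma 2.2 gives the result. ∎

## 3. A framework for infeasible constraint-reduced IPMs

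### 3.1 Basic ideas and algorithm statement

We treat both penalties together. Let $E$ be the $n\times n$ identity in the $\ell_1$ case, and $E:=e\in\mathbb R^n$ in the $\ell_\infty$ case. Write $|\cdot|_+$ for the corresponding norm of the positive part of a vector. This function is sublinear, and $p(y)=|A^{\mathrm T}y-c|_+$. Define

$$v:=[y;z],\qquad G:=\begin{bmatrix}A&0\\-E^{\mathrm T}&-I\end{bmatrix},\qquad h:=[c;0].$$

As in [8], the penalized problem is

$$\max\ F_\rho(v):=f(y)-\rho e^{\mathrm T}z\quad\text{s.t. } s:=h-G^{\mathrm T}v=[c-A^{\mathrm T}y+Ez;\ z]\ge0. \tag{D$_\rho$}$$

We call $v$ feasible if $s\ge0$. Every $y$ extends to a strictly feasible $v$, and $p(y)$ is the least value of $e^{\mathrm T}z$ over its feasible extensions.

For a multiplier estimate $\lambda=[x;u]\ge0$, let

$$r:=\nabla F_\rho(v)-G\lambda=[b-Hy-Ax;\ E^{\mathrm T}x+u-\rho e].$$

By concavity, every feasible $v'$, with slack $s'$, satisfies

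$$F_\rho(v')-F_\rho(v)\le\lambda^{\mathrm T}(s-s')+r^{\mathrm T}(v'-v)\le\lambda^{\mathrm T}s+\|r\|\,\|v'-v\|. \tag{8}$$

The rule of [8, condition (13)] raises $\rho$ when three things happen together. The affine-scaling direction is shorter than a fixed multiple of $1/\rho$, the multiplier estimate $\tilde x$ is not too negative, and a component of the estimate $\tilde u$ is below a fixed positive threshold.

Without strict feasibility this can recur forever. Take $H=0$, $A=[1\ {-1}]$, $b=0$, $c=0$, and the $\ell_1$ penalty. At $y=0$, $z=\alpha e$, $x=e$, $u=\beta e$ with $0<\beta\le1$, the primal–dual affine-scaling system with both constraints gives

$$\Delta y_a=0,\qquad \Delta z_a=-\frac{\rho\alpha}{1+\beta}e,\qquad \tilde x=\frac{\rho}{1+\beta}e,\qquad \tilde u=\beta\tilde x .$$

The rule is triggered if $\rho^2\alpha$ and $\rho\beta$ are small. For $\rho\ge2$, the framework of [8] permits a next iterate of the same form with $\alpha$ and $\beta$ arbitrarily small. It therefore permits $\rho_k\to\infty$, although (D) is solvable and (P) is strictly feasible.

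We use two other tests. Let $\Pi$ be the orthogonal projector onto the null space of $H$. The first test asks whether the iterate exhibits a ray along which (D$_\rho$) is unbounded:

$$b^{\mathrm T}d>\rho\,|A^{\mathrm T}d|_+,\qquad d:=\Pi y. \tag{9}$$

The second compares an estimate of the optimality gap, suggested by (8), with the excess violation:

$$\delta:=\lambda^{\mathrm T}s+(\|v\|+\gamma_1\rho)\|r\|<\min\{\gamma_2,\ \gamma_3\rho(e^{\mathrm T}z-\pi)\}. \tag{10}$$

Here $\pi$ is a lower bound on $p_*$. Comparison with the best attainable violation is also the principle of the steering rules in [3].

To obtain lower bounds, put $\bar g:=[0;-e]$. If $G\xi=\bar g$, then every $v$ satisfies

$$e^{\mathrm T}z=-\bar g^{\mathrm T}v=\xi^{\mathrm T}s-h^{\mathrm T}\xi. \tag{11}$$

If also $\xi\ge0$, it follows that $-h^{\mathrm T}\xi\le p_*$. When $-h^{\mathrm T}\xi>0$, the first block $x$ of $\xi$ satisfies $Ax=0$, $x\ge0$ and $c^{\mathrm T}x<0$, so it is a Farkas certificate that (D) is infeasible. We seek such a $\xi$ by a projection in the style of Ye's finite termination scheme [20].

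**Procedure LB**

1. Set $S:=\{i:s^i\le\rho^{-1/2}\}$.
2. If $\mathcal L_S:=\{\xi:G\xi=\bar g,\ \xi^{\bar S}=0\}$ is empty, return $0$. Otherwise let $\xi$ be the orthogonal projection of $\lambda/\rho$ onto $\mathcal L_S$.
3. If $\xi\ge0$, return $-h^{\mathrm T}\xi$. Otherwise delete from $S$ all $i$ with $\xi^i<0$, and go to 2.

The set $S$ shrinks at each repetition, so LB terminates. Its output never exceeds $p_*$.

**Iteration IrQP**

*Parameters:* those of rQP; $\sigma>1$; $\gamma_1,\gamma_2>0$; $\gamma_3\in(0,1)$.

*Data:* a strictly feasible $v$; $\rho>0$; $\pi$, initially $0$; $Q$ such that $[H\ A^Q]$ has full row rank.

*Step 1.* Obtain $v_+$ by one iteration of rQP on (D$_\rho$), with a working set consisting of $Q$ and the constraints $z\ge0$. Choose any $\lambda\ge0$ as a multiplier estimate at $v$.

*Step 2.* Evaluate (9) and (10) at $(v,\lambda,\rho,\pi)$.

(i) If (10) holds, let $\pi_+$ be the larger of $\pi$ and the output of LB. Otherwise let $\pi_+:=\pi$.

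(ii) If (9) or (10) holds, let $\rho_+:=\sigma\rho$. Otherwise let $\rho_+:=\rho$.

The rank condition of rQP holds in Step 1, because $Hy=0$, $z=0$ and $(A^{\mathrm T}y-Ez)^Q=0$ force $v=0$.

### 3.2 Computational issues

In the $\ell_\infty$ case the normal matrix has order $m+1$. In the $\ell_1$ case its $z$-block is diagonal and can be eliminated, as in [8, Section 3.2]. For dense data, the affine-scaling direction and the slacks therefore cost $O(|Q|m^2+m^3+mn)$ operations. Once $\Pi$ is known, the two tests add $O(m^2+mn)$.

Procedure LB solves at most $|S|+1$ least-squares problems and may cost more than an ordinary iteration. However, it is called only when $\rho$ increases, and it can be omitted if (D) is known to be feasible. Since no interior is required of (D), equality constraints can be entered as pairs of inequalities.

### 3.3 Convergence analysis

We begin with the standard exactness argument, applied to (D$_*$).

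**Lemma 3.1.** *Problem* (D$_*$) *has a solution if and only if* (P) *is feasible. In that case, with $f_*$ its optimal value, there is a least $\rho_*\ge0$ such that*

$$f(y)-f_*\le\rho_*(p(y)-p_*)\quad\text{for all } y. \tag{12}$$

*Proof.* If (P) is infeasible, Farkas' lemma gives $d$ with $Hd=0$, $A^{\mathrm T}d\le0$ and $b^{\mathrm T}d>0$. Along $d$, the function $p$ does not increase and $f\to\infty$.

If $(x,w)$ is feasible for (P), then

$$\begin{aligned}f(y)&=x^{\mathrm T}(A^{\mathrm T}y-c)+c^{\mathrm T}x+\tfrac12w^{\mathrm T}Hw-\tfrac12\|H^{1/2}(y-w)\|^2\\&\le C(1+p(y))-\tfrac12\|H^{1/2}(y-w)\|^2 .\end{aligned} \tag{13}$$

So $f$ is bounded above on the nonempty polyhedron $\{v:G^{\mathrm T}v\le h,\ e^{\mathrm T}z\le p_*\}$. A quadratic function bounded above on a polyhedron attains its maximum there [6]. If $\rho$ is a KKT multiplier for the last constraint, a maximizer also solves (D$_\rho$), which gives (12) with this $\rho$. The set of nonnegative constants for which (12) holds is closed, so it has a least element. ∎

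When (P) is feasible, let $v^\circ=[y^\circ;z^\circ]$ be the least-norm maximizer in this proof. If (D) is feasible, then $z^\circ=0$ and $y^\circ$ is the least-norm solution of (D). The next two lemmas describe the two tests.

**Lemma 3.2.** (i) *If* (P) *is feasible and (9) holds, then $\rho<\rho_*$.* (ii) *For fixed $\rho$, $F_\rho$ is bounded above on the set of feasible $v$ at which (9) fails.*

*Proof.* (i) For $\alpha>0$, (12) and sublinearity give

$$\alpha b^{\mathrm T}d=f(y^\circ+\alpha d)-f_*\le\rho_*\alpha|A^{\mathrm T}d|_+ .$$

This contradicts (9) if $\rho\ge\rho_*$.

(ii) Put $y':=y-d\in\operatorname{range}H$. Then $|A^{\mathrm T}d|_+\le p(y)+|c-A^{\mathrm T}y'|_+$. If (9) fails,

$$F_\rho(v)\le f(y')+b^{\mathrm T}d-\rho p(y)\le f(y')+\rho|c-A^{\mathrm T}y'|_+ .$$

The right-hand side is bounded above because $H$ is positive definite on its range. ∎

**Lemma 3.3.** *Suppose* (P) *is feasible and $\rho\ge\|v^\circ\|/\gamma_1$. For every feasible $v$ and every $\lambda\ge0$,*

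$$(\rho-\rho_*)(e^{\mathrm T}z-p_*)\le f_*-f(y)+\rho(e^{\mathrm T}z-p_*)\le\delta. \tag{14}$$

*Proof.* The first inequality follows from (12) and $p(y)\le e^{\mathrm T}z$. The second is (8) with $v'=v^\circ$. ∎

Next we show that LB returns the exact least violation once $\rho$ is large.

**Lemma 3.4.** *Suppose* (P) *is feasible. There is $\rho'$, depending only on the problem and the parameters, such that LB returns $p_*$ whenever $\rho\ge\rho'$, $v$ is feasible, $\lambda\ge0$ and $\delta\le\gamma_2$.*

*Proof.* Let $\rho\ge\max\{\|v^\circ\|/\gamma_1,\rho_*+1\}$. By (14), $p(y)\le p_*+\gamma_2$ and $f(y)\ge f_*-\gamma_2$. Hence $\|Hy\|\le C$ by (13). Also $\|r\|\le\gamma_2/\gamma_1$. For $\xi_0:=\lambda/\rho$, we obtain

$$\|G\xi_0-\bar g\|=\rho^{-1}\big\|[b-Hy;0]-r\big\|\le C/\rho .$$

Define $\eta(S):=\|G\xi_0-\bar g\|+\|\xi_0^{\bar S}\|$. Since $\lambda^is^i\le\gamma_2$, every $i$ outside the initial set $S$ has $\xi_0^i\le\gamma_2\rho^{-1/2}$. So initially $\eta(S)\le C\rho^{-1/2}$.

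The residual of an inconsistent linear system is bounded away from zero. For a consistent system, the distance to the solution set is at most a constant times the residual. As there are finitely many sets $S$, there is $C_1$ such that $\eta(S)<1/C_1$ implies both $\mathcal L_S\ne\emptyset$ and $\|\xi-\xi_0\|\le C_1\eta(S)$.

Each deleted index satisfies $0\le\xi_0^i\le|\xi^i-\xi_0^i|$. One round of deletions therefore multiplies $\eta(S)$ by at most $1+C_1$, and there are at most $2n$ rounds. For large $\rho$, LB thus never meets an empty $\mathcal L_S$, and it ends with some $\xi\ge0$.

Finally, for each $S$, the LP of minimizing $\sum_{i\in S}s'^i$ over feasible $v'$ attains its minimum. These minima form a finite set. For the final $S$ in LB, the minimum is at most $2n\rho^{-1/2}$, so it is zero if $\rho$ is large. At a minimizer, (11) gives $-h^{\mathrm T}\xi=e^{\mathrm T}z'\ge p_*$. The reverse inequality always holds. ∎

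We can now prove the main result on the framework.

**Theorem 3.5.** *Suppose* (P) *is feasible. Every sequence generated by IrQP has the following properties.*

(i) *The parameter $\rho_k$ is increased finitely many times. The number of increases has a bound that depends only on the problem, the parameters and $\rho_0$. If* (D) *is feasible, then for all $k$,*

$$\rho_k\le\max\Big\{\rho_0,\ \frac{\sigma\rho_*}{1-\gamma_3},\ \frac{\sigma\|y^\circ\|}{\gamma_1}\Big\}. \tag{15}$$

(ii) *$\sum_k\|v_{k+1}-v_k\|<\infty$, so $v_k$ converges to some $v_*=[y_*;z_*]$.*

(iii) *If $\liminf\delta_k=0$, then $y_*$ solves* (D$_*$)*, and the final values $\bar\rho,\bar\pi$ satisfy $\bar\rho\ge\rho_*$ and $\bar\pi=e^{\mathrm T}z_*=p_*$. In that case, if* (D) *is feasible, $z_*=0$ and $y_*$ solves* (D)*. If* (D) *is infeasible, LB produces an exact Farkas certificate after finitely many iterations.*

*Proof.* (i) Let $\hat\rho:=\max\{\rho_*/(1-\gamma_3),\ \|v^\circ\|/\gamma_1\}$ and suppose $\rho_k\ge\hat\rho$. By Lemma 3.2(i), (9) fails. If also $\pi_k=p_*$, then (14) gives $\delta_k\ge\gamma_3\rho_k(e^{\mathrm T}z_k-\pi_k)$, so (10) fails too. When (D) is feasible, $\pi_k=p_*=0$ throughout, and (15) follows.

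In general, an increase with $\rho_k\ge\max\{\hat\rho,\rho'\}$ must be caused by (10). Lemma 3.4 then gives $\pi_{k+1}=p_*$, so this increase is the last.

(ii) After the last increase, the iterates are generated by rQP on the fixed problem (D$_{\bar\rho}$), and (9) fails at each of them. Apply Lemma 3.2(ii) and Proposition 2.3.

(iii) Pass to a subsequence on which $\delta_k\to0$. By (8), $v_*$ solves (D$_{\bar\rho}$). Since (10) eventually fails,

$$e^{\mathrm T}z_*\le\bar\pi\le p_*\le p(y_*)\le e^{\mathrm T}z_*,$$

so these quantities are equal. Optimality of $v_*$ now reads $f(y)-f(y_*)\le\bar\rho(p(y)-p_*)$ for all $y$. Hence $y_*$ solves (D$_*$) and $\bar\rho\ge\rho_*$. If $p_*>0$, the value $\bar\pi$ came from a vector $\xi\ge0$ with $G\xi=\bar g$ and $-h^{\mathrm T}\xi>0$. ∎

Parts (i) and (ii) apply, in particular, with the iteration rMPC\* of [18] that underlies IrMPC. The hypothesis of (iii) says that the base iteration solves the final penalized problem. When it holds and (D) is feasible with $\rho_*>0$, a small $\rho_0$ and a large $\gamma_1$ give

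$$\rho_*\le\bar\rho\le\frac{\sigma}{1-\gamma_3}\rho_* .$$

The factor on the right can be chosen arbitrarily close to one.

## 4. An infeasible constraint-reduced predictor–corrector method: IrPC

We now give a base iteration for which $\delta_k\to0$ regardless of degeneracy. To lighten the notation, we first state and analyse it for a strictly feasible problem of the form (D), with $s:=c-A^{\mathrm T}y$ and $r:=b-Hy-Ax$.

Affine-scaling steps with a controlled loss of centrality go back to Monteiro and Wright [12,13], and the distinction between safe and fast steps is described in [19]. Constraint reduction causes an additional loss of centrality, which Proposition 2.3 will show to be summable.

**Iteration rPC**

*Parameters:* those of rQP.

*Data:* $y$ with $s>0$; $x>0$; $\nu\in(0,1]$, initially $1$; the iteration index $k\ge0$; $Q$ such that $[H\ A^Q]$ has full row rank.

*Step 1: Predictor.* Compute $\Delta y_a$ from (1) with $D:=\operatorname{diag}(x^i/s^i)_{i\in Q}$. For all $i$, set

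$$q^i:=\frac{(a^i)^{\mathrm T}\Delta y_a}{s^i},\qquad \Delta x_a^i:=\begin{cases}(q^i-1)x^i,&i\in Q,\\-x^i,&i\notin Q.\end{cases}$$

*Step 2: Reference step.* Let

$$\kappa:=\max\Big\{x^{\mathrm T}s,\ \max_{i\in Q}|q^i(1-q^i)|\Big\}.$$

If $\kappa\le\sqrt\nu$, call the iteration *fast* and set $\varepsilon:=\frac12$. Otherwise set $\varepsilon:=(k+2)^{-3/2}$. Let $\hat t\in(0,1)$ solve $\kappa\hat t^{\,2}=\varepsilon(1-\hat t)$. Let $t_a$ be the largest $t\le\hat t$ such that $tq^i\le\frac12$ for all $i\notin Q$.

*Step 3: Optional correction and update.* Choose $t\in[t_a,1)$ and $(\Delta x,\Delta y)$ such that $(x_+,y_+):=(x,y)+t(\Delta x,\Delta y)$ satisfies (2), $x_+>0$, $s_+>0$, and

$$A\Delta x+H\Delta y=r,\qquad \Delta x^{\bar Q}=-x^{\bar Q},\qquad \|[\Delta x;\Delta y]\|\le(1+\tau)\|[\Delta x_a;\Delta y_a]\|, \tag{16}$$

$$|x_+^is_+^i-(1-t)x^is^i|\le\varepsilon(1-t)x^is^i,\qquad i\in Q. \tag{17}$$

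Set $\nu_+:=(1-t)\nu$.

The choice $(\Delta x_a,\Delta y_a,t_a)$ always qualifies. Indeed, (2) and (16) follow from (1), and along this direction

$$x_+^is_+^i=x^is^i\big(1-t+t^2q^i(1-q^i)\big),\qquad i\in Q.$$

So (17) holds for all $t\in[0,\hat t]$, and by continuity both factors stay positive. For $i\notin Q$, positivity follows from $t_a<1$ and $t_aq^i\le\frac12$. A corrected step, such as one of Mehrotra's type, may be substituted whenever it passes the tests of Step 3.

We impose the following condition on the working sets, in the spirit of Condition CSR of [10].

> **(W)** If the dual iterates converge, then every constraint active at their limit belongs to the working set for all large $k$.

Condition (W) holds on every problem if $Q_k$ contains all $i$ with $s_k^i\le\eta$, for an arbitrary fixed $\eta>0$. It also holds if $Q_k$ contains the $\bar m$ constraints with smallest slacks, provided at most $\bar m$ constraints are active at the limit.

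In the next three results, rPC is run from an arbitrary initial index and arbitrary admissible data. We assume that **$\{f(y_k)\}$ is bounded above and (W) holds**. Constants may depend on the run. By Proposition 2.3, $y_k\to y_*$ along a path of finite length. By (16), $r_{k+1}=(1-t_k)r_k$, so $\|r_k\|\le C\nu_k$.

**Lemma 4.1.** *For large $k$, $t_k\ge\hat t_k$, and if iteration $k$ is fast then*

$$1-t_k\le\min\{\tfrac12,\,2\kappa_k\}. \tag{18}$$

*Moreover, for each $\alpha>0$ there is $C$ such that, for all $i$ and $k$,*

$$C^{-1}\nu_k^{1+\alpha}\le x_k^is_k^i\le C\nu_k^{1-\alpha}. \tag{19}$$

*Proof.* By (W), the slacks $s_k^i$ with $i\notin Q_k$ are bounded away from zero. By (2),

$$t_k\|\Delta y_{a,k}\|\le\|y_{k+1}-y_k\|+(\tau/\theta)\big(f(y_{k+1})-f(y_k)\big)\to0 .$$

Hence, for large $k$, $t_{a,k}q_k^i<\frac12$ for all $i\notin Q_k$, and so $t_{a,k}=\hat t_k$. In a fast iteration, $\kappa\le1$ and $1-\hat t=2\kappa\hat t^{\,2}$. This gives $\hat t\ge\frac12$ and (18).

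Fix $i$, and consider the positive factor by which $x^is^i/\nu$ changes at iteration $k$.

- If $i\notin Q_k$, the factor is $s_{k+1}^i/s_k^i=1+O(\|y_{k+1}-y_k\|)$.
- If $i\in Q_k$ and the iteration is not fast, the factor is within $(k+2)^{-3/2}$ of one.
- If $i\in Q_k$ and the iteration is fast, the factor lies in $[\frac12,2]$.

In the first two cases the deviations from one are summable. Thus, with $j_k$ the number of fast iterations before $k$,

$$C^{-1}2^{-j_k}\le x_k^is_k^i/\nu_k\le C2^{j_k}.$$

It remains to show that $2^{j_k}\le C\nu_k^{-\alpha}$. This is clear if $\{j_k\}$ is bounded. Otherwise (18) gives $\nu_k\to0$, and then $1-t_k\le2\sqrt{\nu_k}\to0$ along the fast iterations. All but finitely many of them therefore satisfy $2\le(1-t_k)^{-\alpha}$. Multiplying these inequalities proves the claim. ∎

**Proposition 4.2.** *The sequences $\nu_k$, $x_k^{\mathrm T}s_k$ and $r_k$ tend to zero, and $\{x_k\}$ is bounded. Consequently, $(\hat x,y_*)$ is a KKT pair for every limit point $\hat x$ of $\{x_k\}$.*

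*Proof.* By (19), $x_k^{\mathrm T}s_k\le C\sqrt{\nu_k}$. Let $y'$ be the first iterate, with slack $s'>0$. Then

$$x_k^{\mathrm T}s'=x_k^{\mathrm T}s_k+(b-Hy_k-r_k)^{\mathrm T}(y_k-y')$$

is bounded, so $\{x_k\}$ is bounded.

Suppose $\nu_k\not\to0$. By (19), all components of the bounded sequences $\{x_k\}$ and $\{s_k\}$ are then bounded away from zero. Hence $M_k^{-1}$, $q_k$ and $\kappa_k$ are bounded. For large $k$,

$$t_k\ge\hat t_k\ge\min\big\{\tfrac12,\ (\varepsilon_k/(2\kappa_k))^{1/2}\big\}\ge C^{-1}(k+2)^{-3/4}.$$

Thus $\sum t_k=\infty$, which forces $\nu_k\to0$, a contradiction. The remaining claims follow. ∎

For the rate we use Stewart's theorem [16]: if $B$ has full row rank, then $(BWB^{\mathrm T})^{-1}BW$ is bounded over all positive definite diagonal $W$. Applied to $B=[H^{1/2}\ A^Q]$ for the finitely many admissible $Q$, it gives

$$\|M^{-1}H\|\le C,\qquad \|D(A^Q)^{\mathrm T}M^{-1}\|\le C. \tag{20}$$

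**Proposition 4.3.** *Suppose in addition that, for some index set $J$ and all large $k$,*

$$\|s_k^J\|+\|x_k^{\bar J}\|\le C\big(x_k^{\mathrm T}s_k+\|r_k\|\big). \tag{21}$$

*Then $(x_k,y_k)$ converges q-quadratically to a strictly complementary solution.*

*Proof.* We take $k$ large and mostly omit it. Define

$$R:=\|s^J\|+\|x^{\bar J}\|+\|r\|,\qquad \beta:=\min\Big\{1,\ \min_{i\in J}x^i,\ \min_{i\in\bar J}s^i\Big\}.$$

From (21) and (19) with $\alpha=1/20$,

$$R\le C\nu^{19/20},\qquad \beta\ge C^{-1}\nu^{1/10}. \tag{22}$$

In particular $s_*^J=0$, so $J\subseteq Q$ by (W).

*(a) Size of the predictor.* Let $\hat x$ be a limit point of $\{x_k\}$. The linear system

$$Ax'+Hy'=b,\qquad (A^J)^{\mathrm T}y'=c^J,\qquad x'^{\bar J}=0$$

is solved by $(\hat x,y_*)$, and its residual at $(x,y)$ is at most $R$. It therefore has a solution $(x',y')$ within distance $CR$ of $(x,y)$. Since

$$(y'-y_*)^{\mathrm T}H(y'-y_*)=-(y'-y_*)^{\mathrm T}A^J(x'-\hat x)^J=0,$$

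we have $Hy'=Hy_*$. With $d:=y'-y$, it follows that

$$g=Ax'+Hd=A\hat x+Hd,\qquad (A^J)^{\mathrm T}d=s^J .$$

Apply (3) to the fixed vector $A\hat x=A^J\hat x^J$. Using (20) and $M\succeq\sum_{i\in J}(x^i/s^i)a^i(a^i)^{\mathrm T}$, we get

$$\|\Delta y_a\|\le\phi\,(A\hat x)^{\mathrm T}M^{-1}A\hat x+CR\le\phi\sum_{i\in J}(\hat x^i)^2\frac{s^i}{x^i}+CR\le CR/\beta .$$

Next,

$$M(\Delta y_a-d)=A^J(x'-x)^J-\sum_{i\in Q\cap\bar J}\frac{x^i}{s^i}\big((a^i)^{\mathrm T}d\big)a^i$$

has norm at most $CR/\beta$. By (20), the same type of bound holds for $D(A^Q)^{\mathrm T}(\Delta y_a-d)$. For $i\in J$, the $i$th component of this vector is $x^i(q^i-1)=\Delta x_a^i$. Hence

$$|1-q^i|\le CR/\beta^2\quad(i\in J),\qquad |q^i|\le CR/\beta^2\quad(i\in\bar J).$$

By (22), $R/\beta^2\le C\nu^{3/4}$ is bounded. For $i\in\bar J$, this gives $|\Delta x_a^i|\le x^i(1+|q^i|)\le CR$. Also $x^{\mathrm T}s\le CR$. Together with (16), these estimates yield

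$$\|[\Delta x;\Delta y]\|\le CR/\beta\le C\nu^{17/20},\qquad \kappa\le CR/\beta^2\le C\nu^{3/4}. \tag{23}$$

*(b) Strict complementarity of the limit.* Since $\nu_k\to0$, (23) shows that all late iterations are fast. So $\nu_{k+1}\le\nu_k/2$ by (18). The path of $(x,s)$ from iteration $k$ onward then has length at most $C\nu_k^{17/20}$, which by (22) is less than $\beta_k/2$ for large $k$. Therefore $x_k\to x_*$, with $x_*^J>0$ and $s_*^{\bar J}>0$. In particular, $\beta_k$ is bounded away from zero.

*(c) Rate.* Now (18) and (23) give $1-t\le CR$. By (17), $x_+^is_+^i\le C(1-t)R$ for $i\in Q$. Dividing by $\beta_+$ bounds $s_+^i$ for $i\in J$ and $x_+^i$ for $i\in Q\cap\bar J$. The vectors $x^{\bar Q}$ and $r$ are multiplied by exactly $1-t$. Hence $R_{k+1}\le CR_k^2$.

Let $\chi_k:=\|[x_k-x_*;\,y_k-y_*]\|$. Clearly $R_k\le C\chi_k$. By (23), $\chi_k\le C\sum_{j\ge k}R_j\le CR_k$. Thus $\chi_{k+1}\le C\chi_k^2$. ∎

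**Algorithm IrPC** is IrQP with rPC, applied to (D$_\rho$), as Step 1. The pair $(\lambda,v)$ plays the role of $(x,y)$, and the current primal iterate $\lambda$ is used in (10). The quantities $\lambda$, $\nu$ and $k$ are carried over when $\rho$ changes.

**Theorem 4.4.** *Let the $\ell_1$ or $\ell_\infty$ version of IrPC start from any $y_0$, any $z_0$ making $v_0$ strictly feasible, any $\lambda_0>0$ and any $\rho_0>0$. Suppose the working sets satisfy* (W) *for the constraints of* (D$_\rho$).

(i) *If* (P) *is feasible, then $\delta_k\to0$ and all conclusions of Theorem 3.5 hold. In particular, $\rho_k$ is eventually constant and $y_k$ converges to a solution of* (D$_*$).

(ii) *Suppose* (P) *is feasible, and either $H=0$ or* (D) *has a strictly complementary solution. Then $(x_k,u_k,y_k,z_k)$ converges q-quadratically to a strictly complementary solution of* (D$_{\bar\rho}$)*. If* (D) *is feasible, the limit $(x_*,y_*)$ is a KKT pair of* (D).

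(iii) *If* (P) *is infeasible, then $\rho_k\to\infty$ and (9) holds infinitely often. At those iterations, $\hat d_k:=\Pi y_k/(b^{\mathrm T}\Pi y_k)$ is an approximate certificate of primal infeasibility:*

$$H\hat d_k=0,\qquad b^{\mathrm T}\hat d_k=1,\qquad |A^{\mathrm T}\hat d_k|_+<1/\rho_k .$$

*Proof.* Whenever $\rho_k$ is eventually equal to some $\bar\rho$, Lemma 3.2(ii) shows that $F_{\bar\rho}(v_k)$ is bounded above. The results of this section then apply to the tail of the run.

(i) By Theorem 3.5(i), $\rho_k$ is eventually constant. Proposition 4.2 gives $\delta_k\to0$.

(ii) We verify (21) for (D$_{\bar\rho}$). Suppose $G\hat\lambda=\nabla F_{\bar\rho}(\hat v)$ and $\hat\lambda^{\mathrm T}\hat s=0$, where $\hat s:=h-G^{\mathrm T}\hat v$. Then

$$(\lambda_k-\hat\lambda)^{\mathrm T}(s_k-\hat s)=(y_k-\hat y)^{\mathrm T}H(y_k-\hat y)+r_k^{\mathrm T}(v_k-\hat v)\ge-C\|r_k\|,$$

and so

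$$\hat\lambda^{\mathrm T}s_k+\hat s^{\mathrm T}\lambda_k\le\lambda_k^{\mathrm T}s_k+C\|r_k\|. \tag{24}$$

If $H=0$, then (D$_{\bar\rho}$) is a solvable LP. By the Goldman–Tucker theorem (see [19]), it has a strictly complementary solution $(\hat\lambda,\hat v)$. Then (24) gives (21) with $J=\{i:\hat\lambda^i>0\}$.

Suppose instead that $(\hat x,\hat y)$ is a strictly complementary solution of (D). Take $\hat v:=[\hat y;0]$ and $\hat\lambda:=[\hat x;\hat u]$, where $\hat u:=\bar\rho e-E^{\mathrm T}\hat x$ may have components of either sign. Here $\pi_k=0$. Since $\delta_k\to0$ and (10) eventually fails,

$$e^{\mathrm T}z_k\le\frac{\delta_k}{\gamma_3\bar\rho}\le C\big(\lambda_k^{\mathrm T}s_k+\|r_k\|\big)$$

for large $k$. This bounds $\|z_k\|$, and hence the term $\hat u^{\mathrm T}z_k$ in (24). The other terms on the left of (24) are nonnegative. So (21) holds with $J$ consisting of the indices with $\hat x^i>0$ and of all the constraints $z\ge0$.

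In both cases Proposition 4.3 applies. If (D) is feasible, then $z_*=0$, and the KKT conditions of (D$_{\bar\rho}$) contain those of (D).

(iii) If $\rho_k$ were eventually constant, Proposition 4.2 would give $\hat x\ge0$ with $A\hat x+Hy_*=b$, contradicting infeasibility of (P). So $\rho_k\to\infty$. Test (10) implies $\|b-Hy_k-Ax_k\|\le\gamma_2/(\gamma_1\rho_k)$. This is impossible for large $k$, because $b$ lies outside the closed cone $\{Ax+Hw:x\ge0\}$. Hence (9) holds infinitely often, and the stated relations follow from it. ∎

## 5. Conclusions

With the tests (9)–(10), and under the standing rank condition, feasibility of (P) suffices for finite penalty adjustment and for convergence of the dual iterates throughout the framework IrQP. It is also necessary for (D$_*$) to have a solution. For LPs with feasible primal, and under the working-set condition (W), IrPC attains the global and q-quadratic convergence of [8, Theorem 4.3] without strict feasibility, linear independence or uniqueness. If the constraints are inconsistent, it converges at the same rate to an optimal least-violation point and finds an exact infeasibility certificate.

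These results concern a new penalty rule and, in Section 4, a new step rule. They do not settle whether the unmodified rMPC\* needs linear independence. Condition (W) can require large working sets when many constraints are active at the limit, and for $H\neq0$ we prove a rate only under strict complementarity. The practical performance of IrPC has not been tested.
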